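# Inference of the Mean Outcome under a Lasso Treatment Regime without Sample Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment regime is often estimated and evaluated on the same patients. For the Lasso in ultrahigh dimensions, existing theory justifies this when the number $s$ of relevant covariates is below about $n^{1/4}$. This paper determines what reusing the data costs. The inverse propensity-score weighted estimator (IPWE) overstates the value of the estimated regime by an explicit trace. For independent covariates, this is a constant times the number of selected variables divided by $n$, so the bias becomes significant at $s\asymp\sqrt n$. We then show that it can be removed without refitting, by comparing each patient's fitted contrast with that patient's leverage times pseudo-outcome instead of with zero. The corrected estimator is $\sqrt n$-consistent and asymptotically normal for the value of the estimated regime when $s\log^2p\,\log^3n=o(n)$. Selection consistency, Gaussian covariates and a correct linear model are not required. We also give an augmented version.

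**Keywords:** optimal treatment regime, ultrahigh dimensions, value function, Lasso, degrees of freedom, approximate leave-one-out.

## 1. Introduction

A treatment that helps one patient may be useless for another. A treatment regime responds to this by choosing the treatment from the patient's covariates. When there are many covariates, a common approach is to estimate the treatment contrast by penalized least squares and to treat when the estimate is positive [18, 15, 23].

Before such a regime is used, one wants to know its mean outcome, or value. An $m$-out-of-$n$ bootstrap for the value of an estimated regime was proposed in [7], and leave-one-out evaluation was used in [13]. The procedures of [16, 14, 25] keep estimation and evaluation apart through sequential updating or sample splitting. In high dimensions, [20] used the whole sample for both tasks but relied on an oracle property.

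Shi, Song, Lu and Zhang [21] removed that requirement. They proved that the IPWE at a $\kappa_n$-sparse estimator $\widehat\beta$ behaves like the IPWE at the true coefficient $\beta_0$ if
$$
\max(n^{1/4},\kappa_n\log p)\|\widehat\beta-\beta_0\|_1=o_p(1),\qquad \kappa_n\log p\log n=o(\sqrt n). \tag{1.1}
$$
With the usual Lasso bounds, the first condition asks for $s^2\log^{3/2}p=o(\sqrt n)$.

We ask what happens once (1.1) fails. How large is the error caused by evaluating the regime on its own training data, and can a single fit still give a valid confidence interval (CI)?

For the Lasso with a known propensity score, we obtain three answers.

1. The error has an explicit degrees-of-freedom formula and is of order $s/n$ (Theorem 3.2).
2. The uncorrected IPWE remains valid for the optimal value when $s\log p=o(\sqrt n)$, and this range cannot be enlarged (Theorem 3.3 and the example after it).
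3. A leverage correction gives $\sqrt n$ inference for the value of the estimated regime at nearly linear sparsity (Theorem 3.1).

To our knowledge, the third is the first such result beyond square-root sparsity for a Lasso regime trained on the whole sample.

Bias corrections of this general kind go back to covariance penalties [9]. They have been developed for data-driven optimization in [10], and for reward models in off-policy evaluation in [11]. Our correction applies the approximate leave-one-out formula of [17, 19]. The contribution is its distribution theory, which meets two obstacles.

First, the criterion is discontinuous. The limit theorems for cross-validation in [2, 3] use stability conditions under which one training observation changes the loss by $o(1/n)$ in mean square. For an indicator, the available bound is only of order $\sqrt s/n$. We start from the covariance calculation of [8] and observe that two patients interact only if both lie near the decision boundary. This squares the bound.

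Second, the leave-one-out approximation must be accurate to $o(n^{-1/2})$, although the selected model changes when a patient is deleted. The closest guarantees assume exact support recovery [22], or Gaussian designs with $p$ proportional to $n$ [1, 4]. As in [1], we count the variables that are about to enter or leave the model. We show that they make up a fraction of about $n^{-1/2}$ of the model size, even for discrete and dependent covariates.

Section 2 defines the targets. Section 3 studies the IPWE and its correction, and Section 4 treats the augmented estimator. Section 5 gives the required properties of the Lasso. Section 6 contains the proofs, and Section 7 discusses the scope of the results.

## 2. Optimal treatment regime

Let $O=(X,A,Y)$ consist of covariates $X\in\mathbb R^p$, a treatment $A\in\{0,1\}$ and an outcome $Y$, with larger outcomes preferred. Let $Y^*(0),Y^*(1)$ be the potential outcomes. The value of a regime $d:\mathbb R^p\to\{0,1\}$ is $\mathrm EY^*(d(X))$, and $V_0$ denotes its maximum over all regimes.

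**(A1.)** $Y=Y^*(A)$, the potential outcomes are independent of $A$ given $X$, and $\pi(x)=\Pr(A=1\mid X=x)$ is known and bounded away from 0 and 1.

Define
$$
B=\frac{(1-A)Y}{1-\pi(X)},\qquad Z=\frac{AY}{\pi(X)}-B .
$$
The pseudo-outcome $Z$ has conditional mean $\tau(X)=\mathrm E\{Y^*(1)-Y^*(0)\mid X\}$, and the regime $I\{\tau(x)>0\}$ is optimal. The regime $I(x^\top\beta>0)$ has value
$$
V(\beta)=\mathrm E\{B+ZI(X^\top\beta>0)\}.
$$
We consider two targets. One is $V_0$. The other is $V(\widehat\beta)\le V_0$, the mean outcome of future patients treated by the regime actually estimated.

We observe i.i.d. copies $O_1,\dots,O_n$, whose law may depend on $n$. We take $p\ge n$ and write
$$
L=\log p,\qquad \ell=\log n .
$$
The symbols $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences. Inequalities are asserted for all sufficiently large $n$. We write $X^{(j)}$ for the $j$th covariate and $X^{(-j)}$ for the others.

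## 3. Estimation and inference for the value

The IPWE is $\widehat V(\beta)=n^{-1}\sum_i\{B_i+Z_iI(X_i^\top\beta>0)\}$. We estimate the contrast by
$$
\widehat\beta\in\arg\min_\beta\ \frac12\sum_{i=1}^n(Z_i-X_i^\top\beta)^2+n\lambda\|\beta\|_1. \tag{3.1}
$$
In a balanced trial, this loss is proportional to that of [15] with a zero baseline. Let $\widehat\beta_{-i}$ solve (3.1) with the $i$th term deleted and the penalty unchanged. Let $\widehat S$ be the support of $\widehat\beta$, and define the leverages
$$
H_i=X_{i,\widehat S}^\top\Big(\sum_{l=1}^nX_{l,\widehat S}X_{l,\widehat S}^\top\Big)^{-}X_{i,\widehat S}.
$$
The corrected estimator is
$$
\widetilde V=\frac1n\sum_{i=1}^n\widetilde\zeta_i,\qquad \widetilde\zeta_i=B_i+Z_i\,I(X_i^\top\widehat\beta>H_iZ_i). \tag{3.2}
$$
It uses one Lasso fit, has no further tuning parameter, and never exceeds $\widehat V(\widehat\beta)$. We impose the following conditions.

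**(A2.)** $\|X\|_\infty\le C$, $\|Y\|_{\psi_1}\le C$, and $\|X^\top v\|_{\psi_2}\le C\|v\|_2$ for all $v$. The matrix $\Sigma=\mathrm EXX^\top$ satisfies $\lambda_{\min}(\Sigma)\ge c$.

**(A3.)** There is a $\beta^*$ with $\|\beta^*\|_0\le s$, where $s\ge1$, and $\|\beta^*\|_2\le C$, such that $\epsilon=Z-X^\top\beta^*$ satisfies $\|\mathrm EX\epsilon\|_\infty\le\lambda/4$.

**(A4.)** $\lambda\ge C_0\sqrt{L/n}$ for a sufficiently large constant $C_0$, $s\lambda^2\to0$, and $sL^2\ell^3=o(n)$.

**(A5.)** $\Pr(|X^\top b|\le t)\le Ct$ for all $t>0$ and all $b$ with $\|b-\beta^*\|_2\le c$.

**(A6.)** $\mathrm E\{\epsilon^2\operatorname{Var}(X^{(j)}\mid X^{(-j)},Z)\}\ge c$ for all but $J$ indices $j$, where $JL\ell^2=o(\sqrt n)$.

Condition (A3) holds with $\beta^*=\beta_0$ when $\tau(x)=x^\top\beta_0$ and $\beta_0$ is $s$-sparse. It also allows nonlinear contrasts and many small coefficients. Condition (A5) extends the margin condition of [21] to a neighbourhood of $\beta^*$. It holds if one covariate has a coefficient bounded away from zero and a bounded density given the others.

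Condition (A6) says that most covariates are not determined by the remaining covariates and $Z$. The exceptional indices can include an intercept and the variables entering $\pi$. These design conditions are stronger than those in [21], whose theorem applies to any sparse estimator.

Let $\sigma^2=\operatorname{Var}\{B+ZI(X^\top\beta^*>0)\}$, let $\widetilde\sigma^2$ be the sample variance of the $\widetilde\zeta_i$, and put
$$
\rho_n=(s\lambda^2)^{1/8}+\Big(\frac{sL^2\ell^3}{n}\Big)^{1/2}+\frac{JL\ell^2}{\sqrt n}=o(1).
$$

**Theorem 3.1.** *Assume (A1)–(A6). Then*
$$
\sqrt n\{\widetilde V-V(\widehat\beta)\}=\sqrt n\{\widehat V(\beta^*)-V(\beta^*)\}+R_n, \tag{3.3}
$$
*where $\Pr(|R_n|>u)\le C\rho_n/u+C/n$ for every $u>0$. If $\sigma^2\ge c$, then*
$$
\sqrt n\{\widetilde V-V(\widehat\beta)\}/\widetilde\sigma\xrightarrow{d}N(0,1).
$$
*If the indicator in (3.2) is replaced by $I(X_i^\top\widehat\beta_{-i}>0)$, these conclusions hold without (A6), with $J=0$ in $\rho_n$.*

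An asymptotic $1-\alpha$ CI for $V(\widehat\beta)$ is therefore
$$
\widetilde V\pm z_{\alpha/2}\,\widetilde\sigma/\sqrt n. \tag{3.4}
$$
Its lower endpoint is also a lower confidence bound for $V_0$. By a union bound, (3.3) holds with a negligible remainder simultaneously over $o(1/\max\rho_n)$ values of $\lambda$ that satisfy the conditions with a common $\beta^*$. The choice among them may then depend on the data in any way.

To find the bias of the uncorrected estimator, write $U=X^\top\beta^*$ and $W=X^{(-1)}$.

**(A7.)** $|\beta_1^*|\ge c$. Given $(W,Z)$, the variable $U$ has a density $f(u\mid W,Z)\le F(W,Z)$, where $\mathrm EF^2\le C$ and
$$
\lim_{t\downarrow0}\limsup_{n}\ \mathrm E\sup_{|u|\le t}|f(u\mid W,Z)-f(0\mid W,Z)|^2=0 .
$$

This condition implies (A5); see (6.9). Define $\Omega=\mathrm E\{Z^2f(0\mid W,Z)WW^\top\}$, with rows and columns indexed by $2,\dots,p$.

**Theorem 3.2.** *Assume (A1)–(A7), and let $T=\widehat S\setminus\{1\}$. Then*
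$$
\widehat V(\widehat\beta)-V(\widehat\beta)=\widehat V(\beta^*)-V(\beta^*)+\frac1n\operatorname{tr}(\Sigma_{TT}^{-1}\Omega_{TT})+o_p\Big(\frac sn+\frac1{\sqrt n}\Big).
$$
*If the coordinates of $W$ are independent with mean zero, the trace may be replaced by $\omega_0|\widehat S|$, where $\omega_0=\mathrm E\{Z^2f(0\mid W,Z)\}$.*

For a linear contrast, $\omega_0$ is the density of $\tau(X)$ at zero times $\mathrm E\{Z^2\mid\tau(X)=0\}$. Each selected covariate thus inflates the estimated value by $\omega_0/n$.

In this independent case, suppose that $\omega_0,\sigma^2\ge c$ and that $s$ entries of $\beta^*$ exceed a large multiple of $\lambda$ in absolute value. Theorem 5.1(a) below gives $|\widehat S|\ge s/2$ with probability tending to one. The interval (3.4), recentred at $\widehat V(\widehat\beta)$, then has correct limiting coverage if $s=o(\sqrt n)$, and limiting coverage zero if $s/\sqrt n\to\infty$.

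For the optimal value, we have the following result.

**Theorem 3.3.** *Assume (A1)–(A5), $\tau(x)=x^\top\beta_0$, $\beta^*=\beta_0$ and $\lambda\asymp\sqrt{L/n}$. If $s\log p\log n=o(\sqrt n)$, then*
$$
\sqrt n\{\widehat V(\widehat\beta)-\widehat V(\beta_0)\}=o_p(1).
$$
*Under (A7), the condition $s\log p=o(\sqrt n)$ suffices.*

For the Lasso, the first requirement in (1.1) can therefore be dropped under our conditions.

**Example.** Let $\pi=1/2$ and $Y=AX^\top\beta_0+e$, where $e$ is an independent logistic error, $\|\beta_0\|_2\le C$ and $\beta_{0,1}=1$. Let the covariates be i.i.d. with the triangular density on $[-1,1]$. The log-density of $Z$ given $X$ is uniformly Lipschitz in each covariate. By Bayes' formula, (A6) holds with $J=0$, and (A7) holds.

This model shows that the last condition of Theorem 3.3 is sharp. Take $\beta_0=(1,\lambda/4,\dots,\lambda/4,0,\dots,0)$ with $s$ nonzero entries, where (A4) holds and $sL/\sqrt n\to\infty$. The conditions also hold with $\beta^*=(1,0,\dots,0)$ and sparsity one. Theorems 3.2 and 5.1 give $\widehat V(\widehat\beta)=V(\widehat\beta)+O_p(n^{-1/2})$ and $\|\widehat\beta-\beta^*\|_2=O_p(\lambda)$.

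The estimated regime is therefore $I\{\tau(X)+W^\top v>0\}$ with $\|v\|_2^2\asymp s\lambda^2$. Integrating over $X^{(1)}$ shows that its regret is $\{1/2+o_p(1)\}\,v^\top\mathrm E(WW^\top)v$. Hence $\sqrt n\{\widehat V(\widehat\beta)-V_0\}\to-\infty$ in probability.

## 4. Augmented inference procedure

Outcome models can reduce the variance of the IPWE. For $a=0,1$, let $\widehat\theta_a$ be the Lasso (3.1) computed from the pairs
$$
\big(I(A_i=a)X_i,\ I(A_i=a)Y_i\big),\qquad i=1,\dots,n, \tag{4.1}
$$
and use the regime with coefficient $\widehat\theta_1-\widehat\theta_0$. Put $\pi_1=\pi$ and $\pi_0=1-\pi$. For predictions $u_0,u_1$, the augmented score is
$$
\psi(O;u_0,u_1)=u_d+\frac{I(A=d)}{\pi_d(X)}(Y-u_d),\qquad d=I(u_1>u_0).
$$
Let $H_i$ now be the leverage of patient $i$ in the fit for arm $A_i$, and define
$$
\widetilde u_{a,i}=\begin{cases}(X_i^\top\widehat\theta_a-H_iY_i)/(1-H_i),&a=A_i,\\ X_i^\top\widehat\theta_a,&a\ne A_i.\end{cases}
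$$
Let $\widetilde V^{aug}$ and $(\widetilde\sigma^{aug})^2$ be the sample mean and variance of $\psi(O_i;\widetilde u_{0,i},\widetilde u_{1,i})$.

**Theorem 4.1.** *Assume (A1), (A2) and (A4). Suppose that each pair (4.1) satisfies (A3) and (A6) in place of $(X,Z)$, with coefficient $\theta_a^*$, and that (A5) holds at $\theta_1^*-\theta_0^*$. Let $\sigma_{aug}^2=\operatorname{Var}\psi(O;X^\top\theta_0^*,X^\top\theta_1^*)\ge c$. Then $\widetilde\sigma^{aug}/\sigma_{aug}\to1$ in probability, and*
$$
\sqrt n\{\widetilde V^{aug}-V(\widehat\theta_1-\widehat\theta_0)\}/\sigma_{aug}\xrightarrow{d}N(0,1).
$$

The outcome models may be misspecified. When both are correct, $\sigma_{aug}^2$ is the variance of the efficient influence function for the optimal value in the nonparametric model [16].

## 5. Leave-one-out properties of Lasso estimators

The preceding theorems rest on a description of how the Lasso responds to one observation. The next result applies to any i.i.d. pairs $(X_i,Z_i)$, with $\|Z\|_{\psi_1}\le C$ replacing the condition on $Y$ in (A2). Write $\mathcal D_{-I}$ for the sample without the observations in $I$, and $\widehat S_{-i}$ for the support of $\widehat\beta_{-i}$.

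**Theorem 5.1.** *Assume (A2)–(A4). There are variables $N_i=N(\mathcal D_{-i})\in[0,Cs]$, with $N$ a symmetric function, such that the following hold for all $i$ with probability at least $1-Cn^{-8}$.*

*(a) The solutions $\widehat\beta$ and $\widehat\beta_{-i}$ are unique, have at most $Cs$ nonzero entries, and lie within Euclidean distance $C\lambda\sqrt s$ of $\beta^*$. Moreover,*
$$
\|\widehat\beta-\widehat\beta_{-i}\|_2\le C\ell\sqrt s/n,\qquad |Z_i|+|X_i^\top\widehat\beta_{-i}|\le C\ell .
$$

*(b) We have $H_i\le Cs/n$, and for some $h_i\in[0,Cs/n]$,*
$$
X_i^\top\widehat\beta=(1-h_i)X_i^\top\widehat\beta_{-i}+h_iZ_i .
$$

*(c) $|\widehat S\,\triangle\,\widehat S_{-i}|\le CN_i$ and $|h_i-H_i|\le CLN_i/n$.*

*If (A6) also holds, then*
$$
\mathrm EN_i\le J+CsL\ell/\sqrt n. \tag{5.1}
$$
*All these statements remain true if one observation is deleted beforehand, with the penalty $n\lambda$ unchanged.*

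When $J=0$, deleting a patient thus changes at most about $s/\sqrt n$ selected variables on average. The approximate leave-one-out prediction has error at most about $s/n^{3/2}$. Both statements are up to logarithmic factors.

## 6. Technical proofs

We begin with three lemmas.

**Lemma 6.1.** *Let $M$ be symmetric, $x\in\mathbb R^p$ and $S_0\subseteq S\subseteq S_1$. Suppose that the eigenvalues of $M_{S_1S_1}$ lie in $[cn,Cn]$. For $T\subseteq S_1$ put $Q(T)=x_T^\top M_{TT}^{-1}x_T$, and define*
$$
w_j=n(M_{SS}^{-1}x_S)_j\quad(j\in S),\qquad w_j=x_j-M_{jS}M_{SS}^{-1}x_S\quad(j\notin S).
$$
*Then $Q$ is nondecreasing under inclusion. For $j\in S_1$, $w_j$ is a linear form in $x$ whose coefficient vector has norm at most $C$. Finally,*
$$
Q(S_1)-Q(S_0)\le \frac Cn\sum_{j\in S_1\setminus S_0}w_j^2 .
$$

*Proof.* Monotonicity follows from $Q(T)=\max\{2x^\top v-v^\top Mv:\operatorname{supp}v\subseteq T\}$. The eigenvalue bounds give the assertion about $w_j$.

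Let $D_1=S_1\setminus S$ and $D_0=S\setminus S_0$. Block inversion gives
$$
Q(S_1)-Q(S)=w_{D_1}^\top P_1^{-1}w_{D_1},\qquad Q(S)-Q(S_0)=n^{-2}w_{D_0}^\top P_0w_{D_0}.
$$
Here $P_1$ is the Schur complement of $M_{SS}$ in $M_{S_1S_1}$, and $P_0$ is that of $M_{S_0S_0}$ in $M_{SS}$. Both have eigenvalues in $[cn,Cn]$. □

The second lemma uses Cramér's exponential tilting. It compares the probability of being near a threshold with the probability of exceeding it.

**Lemma 6.2.** *Let $\Gamma$ be a sum of independent variables, each within $M$ of its mean, and let $v^2=\operatorname{Var}\Gamma>0$. There are absolute constants $c_0,C$ such that, if $x\ge1$ and $M\le\delta\le c_0v/x$, then for every $a\in\mathbb R$,*
$$
\Pr(|\Gamma-a|\le\delta)\le C\frac{x\delta}{v}\Pr(\Gamma>a)+2e^{-x^2/16}.
$$

*Proof.* We may assume $\mathrm E\Gamma=0$. If $a>xv$, the event implies $\Gamma\ge xv/2$, and Bernstein's inequality applies. If $a\le0$, the Berry–Esseen bound, whose error is at most $CM/v$, gives $\Pr(\Gamma>a)\ge1/4$ and $\Pr(|\Gamma-a|\le\delta)\le C\delta/v$.

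Suppose $0<a\le xv$, and let $P_\vartheta$ have density proportional to $e^{\vartheta\Gamma}$. The summands remain independent under $P_\vartheta$. For $0\le\vartheta M\le1$, their marginal density ratios lie in $[e^{-2},e^2]$, so $\operatorname{Var}_\vartheta\Gamma\in[e^{-2}v^2,e^2v^2]$.

This variance is the derivative of the tilted mean. Hence the tilted mean equals $a$ for some $\vartheta\le e^2x/v$, and $\vartheta\delta\le1$ if $c_0$ is small. The Berry–Esseen bound under $P_\vartheta$ gives
$$
P_\vartheta(|\Gamma-a|\le\delta)\le C\delta/v,\qquad P_\vartheta(0<\Gamma-a\le v/x)\ge c/x-CM/v\ge c/(2x).
$$
The density of the original law with respect to $P_\vartheta$ is proportional to $e^{-\vartheta(\Gamma-a)}$. This factor is at most $e$ on the first event and at least $e^{-e^2}$ on the second. Taking the ratio proves the claim. □

For a function $g(o,\mathcal D)$ of an observation and an unordered sample, let $\bar g(\mathcal D)$ be its integral over $o$ under the law of $O$. We abbreviate $\mathcal D_{-\{1,2\}}$ to $\mathcal D_{-12}$.

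**Lemma 6.3.** *Suppose that $g(O_1,\mathcal D_{-1})$ and $g(O_1,\mathcal D_{-12})$ have fourth moments at most $C$. Suppose also that, for a function $m\ge0$,*
$$
\Pr\{|g(O_1,\mathcal D_{-1})-g(O_1,\mathcal D_{-12})|>m(O_1,\mathcal D_{-12})\}\le Cn^{-8}.
$$
*Then, with $\xi_i=g(O_i,\mathcal D_{-i})-\bar g(\mathcal D_{-i})$,*
$$
\mathrm E\Big(\frac1n\sum_i\xi_i\Big)^2\le\frac1n\mathrm Eg^2(O_1,\mathcal D_{-1})+4\,\mathrm E\bar m^2(\mathcal D_{-12})+\frac C{n^2}.
$$

*Proof.* By exchangeability, it suffices to bound $\mathrm E\xi_1\xi_2$. For $i=1,2$, put $\xi_i^\circ=g(O_i,\mathcal D_{-12})-\bar g(\mathcal D_{-12})$. Integrating first over $O_1$ or $O_2$ shows that $\xi_1^\circ\xi_2$, $\xi_1\xi_2^\circ$ and $\xi_1^\circ\xi_2^\circ$ have mean zero. Therefore
$$
\mathrm E\xi_1\xi_2=\mathrm E\{(k_1-\mathrm E_1k_1)(k_2-\mathrm E_2k_2)\},
$$
where $k_i=g(O_i,\mathcal D_{-i})-g(O_i,\mathcal D_{-12})$ and $\mathrm E_i$ integrates over $O_i$.

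Let $k_i'$ be $k_i$ clipped at $\pm m(O_i,\mathcal D_{-12})$. Hölder's inequality gives $\{\mathrm E(k_i-k_i')^2\}^{1/2}\le Cn^{-2}$, so replacing $k_i$ by $k_i'$ changes the last display by at most $Cn^{-2}$. Now
$$
|k_i'-\mathrm E_ik_i'|\le m(O_i,\mathcal D_{-12})+\bar m(\mathcal D_{-12}).
$$
Given $\mathcal D_{-12}$, these two upper bounds are independent and each has mean $2\bar m$. □

**Proof of Theorem 5.1.** Put $\Lambda=n\lambda$. A vector $b$ solves the Lasso on $\mathcal D_{-I}$ if and only if
$$
\gamma=\sum_{l\notin I}X_l(Z_l-X_l^\top b)\in\Lambda\,\partial\|b\|_1 .
$$
We work with all $|I|\le3$, so that the argument also proves the final assertion of the theorem.

*Step 1: a good event.* Let $G_{-I}=\sum_{l\notin I}X_lX_l^\top$. For a large constant $K$, let $\mathcal E_I$ be the event that $\|\sum_{l\notin I}X_l\epsilon_l\|_\infty\le\Lambda/2$ and
$$
|v^\top(G_{-I}-n\Sigma)v|\le\varrho n\|v\|_2^2\quad\text{whenever }\|v\|_0\le Ks,\qquad \varrho=C_K\sqrt{sL/n}=o(1). \tag{6.1}
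$$
Bernstein's inequality, with a $1/4$-net on each support for (6.1), gives $\Pr(\mathcal E_I^c)\le Cn^{-12}$.

On $\mathcal E_I$, the $Ks$-sparse eigenvalues of $G_{-I}/n$ lie in $[c,C]$, with constants independent of $K$. For large $K$, these eigenvalue and score bounds imply that every solution $b$ satisfies
$$
\|b-\beta^*\|_2^2+n^{-1}(b-\beta^*)^\top G_{-I}(b-\beta^*)\le Cs\lambda^2. \tag{6.2}
$$
This is the deterministic part of Lemma 4.1 and Theorem 7.2 of [6].

We bound the model size as in [5]. If $|T|\le Ks$ and $|\gamma_j|\ge3\Lambda/4$ on $T$, then
$$
|T|\Lambda^2/16\le\|\{G_{-I}(b-\beta^*)\}_T\|_2^2\le Cn^2s\lambda^2 .
$$
Hence $|T|\le C_1s$, with $C_1$ independent of $K$. Choosing $K\ge2C_1+2$ gives
$$
\#\{j:|\gamma_j|\ge3\Lambda/4\}\le C_1s. \tag{6.3}
$$
All solutions have the same residuals and are supported in this set. By (6.1), the solution is unique.

Define $b_{-I}$ to be this solution on $\mathcal E_I$, and $\beta^*$ otherwise. It depends only on $\mathcal D_{-I}$. Let $\mathcal E$ be the event that all $\mathcal E_I$ occur and that, whenever $i\in I$,
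$$
|Z_i|+|X_i^\top b_{-I}|\le C\ell,\qquad \max_{j\le p}|w_j|\le C\sqrt L. \tag{6.4}
$$
Here $w_j$ is defined as in Lemma 6.1 with $M=G_{-I}$, $S=\operatorname{supp}b_{-I}$ and $x=X_i$. Since $X_i$ is sub-Gaussian and independent of $\mathcal D_{-I}$, a union bound gives $\Pr(\mathcal E^c)\le Cn^{-8}$. Steps 2 and 3 take place on $\mathcal E$.

*Step 2: adding one observation.* Fix $i$, and write
$$
b=b_{-i},\quad S=\operatorname{supp}b,\quad G=G_{-i},\quad x=X_i,\quad \Delta=\widehat\beta-b,\quad t=Z_i-x^\top\widehat\beta .
$$
Let $\gamma$ and $\widehat\gamma$ be the subgradients for the two fits, so that $\widehat\gamma=\gamma-G\Delta+tx$. Monotonicity of the subdifferential gives
$$
\Delta^\top G\Delta\le t\,x^\top\Delta. \tag{6.5}
$$
Since $Z_i-x^\top b=t+x^\top\Delta$, it follows that $|t|\le|Z_i-x^\top b|\le C\ell$.

The vector $\Delta$ is supported in $S_1=S\cup\widehat S$. By (6.1) and (6.5), $\|\Delta\|_2\le C|t|\|x_{S_1}\|_2/n\le C\ell\sqrt s/n$. This proves (a).

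Let $S_0$ be the set on which $b$ and $\widehat\beta$ are nonzero with the same sign, and define $Q$ from $G$ and $x$ as in Lemma 6.1. If $t\ne0$, put $q_i=x^\top\Delta/t\ge0$. If $t=0$, then $\Delta=0$ and we put $q_i=Q(S)$. We claim that
$$
Q(S_0)\le q_i\le Q(S_1)\le Cs/n. \tag{6.6}
$$
The upper bound on $q_i$ follows from $(x^\top\Delta)^2\le Q(S_1)\Delta^\top G\Delta$ and (6.5). For the lower bound, $\widehat\gamma=\gamma$ on $S_0$, so $(G\Delta)_{S_0}=tx_{S_0}$. Apply the Cauchy–Schwarz inequality in the $G$-inner product to $\Delta$ and $G_{S_0S_0}^{-1}x_{S_0}$, padded with zeros. This gives $t^2Q(S_0)\le\Delta^\top G\Delta\le t^2q_i$.

The identity in (b) now holds with $h_i=q_i/(1+q_i)$. The Sherman–Morrison formula gives $H_i=Q(\widehat S)/\{1+Q(\widehat S)\}$, which completes (b). Since $S_0\subseteq\widehat S\subseteq S_1$, Lemma 6.1 and (6.4) yield
$$
|h_i-H_i|\le Q(S_1)-Q(S_0)\le CL|S_1\setminus S_0|/n. \tag{6.7}
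$$

*Step 3: changes of sign.* Choose a deterministic $\delta=C\ell\sqrt L$ such that $|t|\max_j|w_j|\le\delta$ on $\mathcal E$. Define
$$
\mathcal N=\{j:\ n|b_j|\le2\delta,\ |\gamma_j|\ge\Lambda-2\delta\},\qquad N_i=|\mathcal N|\,I(\mathcal E_{\{i\}}).
$$
Thus $\mathcal N$ consists of the variables about to enter or leave the model. Since $\delta=o(\Lambda)$, (6.3) gives $N_i\le C_1s$.

Consider the update that keeps the support fixed. Let $\Delta^0$ equal $tG_{SS}^{-1}x_S$ on $S$ and zero elsewhere, and let $\gamma^0=\gamma-G\Delta^0+tx$. On $S$ we have $n|\Delta_j^0|\le\delta$ and $\gamma_j^0=\gamma_j$. Off $S$ we have $|\gamma_j^0-\gamma_j|\le\delta$.

Let $a$ and $d$ be the restrictions of $\Delta^0$ and $\gamma^0-\gamma$ to $\mathcal N$, padded with zeros. Then
$$
a^\top d=0,\qquad n\|a\|_2\le\delta\sqrt{N_i},\qquad\|d\|_2\le\delta\sqrt{N_i}.
$$
Put $b'=b+\Delta^0-a$ and $\gamma'=\gamma^0-d$. There are three cases.

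- If $j\in\mathcal N$, then $(b'_j,\gamma'_j)=(b_j,\gamma_j)$.
- If $j\in S\setminus\mathcal N$, then $b_j'$ has the sign of $b_j$, $n|b_j'|>\delta$, and $\gamma_j'=\gamma_j$.
- Otherwise, $b_j'=0$ and $|\gamma_j'|<\Lambda-\delta$.

Hence $\gamma'\in\Lambda\,\partial\|b'\|_1$. With $e=\Delta-\Delta^0$, monotonicity gives
$$
0\le(\widehat\beta-b')^\top(\widehat\gamma-\gamma')=(e+a)^\top(d-Ge).
$$
Therefore $e^\top Ge\le e^\top d-a^\top Ge$. Both $e$ and $a$ are supported in $S_1$, so (6.1) yields $n\|e\|_2\le C\delta\sqrt{N_i}$.

Take $j\in(S_1\setminus S_0)\setminus\mathcal N$. If $j\in S$, then $\widehat\beta_j$ is zero or has the opposite sign to $b_j'$, so $n|e_j|>\delta$. If $j\notin S$, then $|\widehat\gamma_j|=\Lambda$, so $|(Ge)_j|>\delta$. Consequently
$$
|S_1\setminus S_0|\le N_i+\delta^{-2}\{n^2\|e\|_2^2+\|(Ge)_{S_1}\|_2^2\}\le CN_i .
$$
Together with (6.7), this proves (c).

*Step 4: proof of (5.1).* We delete one covariate, a device used for Gaussian designs in [12]. All vectors in this step refer to the sample $\mathcal D_{-i}$. Let $r$ be its Lasso residual vector and $\boldsymbol\epsilon=(\epsilon_l)_{l\ne i}$. On $\mathcal E$, the bound on $|t|$ from Step 2, applied within this sample, gives $\|r\|_\infty\le C\ell$. By (6.2), $\|r-\boldsymbol\epsilon\|_2^2=o(n)$.

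Fix a nonexceptional index $j$ in (A6). Let $r^{[j]}$ be the residual vector when covariate $j$ is omitted, and put
$$
\Gamma_j=\sum_{l\ne i}X_l^{(j)}r_l^{[j]},\qquad v_j^2=\sum_{l\ne i}(r_l^{[j]})^2\sigma_{lj}^2,\qquad \sigma_{lj}^2=\operatorname{Var}(X_l^{(j)}\mid X_l^{(-j)},Z_l).
$$
Let $\mathcal F_j$ be generated by $(X_l^{(-j)},Z_l)_{l\ne i}$. Given $\mathcal F_j$, the vector $r^{[j]}$ is fixed, and $\Gamma_j$ is a sum of independent variables with variance $v_j^2$.

A Lasso residual is the projection of the response onto a convex polyhedron determined by the design and the penalty [24]. Moreover, $r$ is the residual of the Lasso without covariate $j$ for the response $(Z_l-b_jX_l^{(j)})_{l\ne i}$. Projections are nonexpansive, so on $\mathcal E\cap\{j\in\mathcal N\}$,
$$
\|r-r^{[j]}\|_2\le C\sqrt n|b_j|\le C\delta/\sqrt n=o(1),\qquad \big||\Gamma_j|-\Lambda\big|\le C\delta .
$$

The variables $\epsilon_l^2\sigma_{lj}^2$ are i.i.d. and nonnegative, with mean at least $c$ and bounded second moment. Their sum is at least $cn/4$, except with probability $e^{-c'n}$. Outside that exceptional event, $\mathcal E\cap\{j\in\mathcal N\}$ therefore also implies the $\mathcal F_j$-measurable event
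$$
\{\|r^{[j]}\|_\infty\le C\ell,\ v_j^2\ge cn\}.
$$
On this event, apply Lemma 6.2 conditionally to $\pm\Gamma_j$, with threshold $\Lambda$, window $C\delta$ and $x=8\sqrt L$. Its hypotheses hold because $L\ell=o(\sqrt n)$. We obtain
$$
\Pr(j\in\mathcal N,\ \mathcal E)\le\frac{CL\ell}{\sqrt n}\Pr(|\Gamma_j|>\Lambda)+Cp^{-4}.
$$

If some solution has a zero $j$th entry, then $r=r^{[j]}$ and $|\Gamma_j|\le\Lambda$. Thus $|\Gamma_j|>\Lambda$ forces $j$ into the support of every solution. Some solution has at most $n$ nonzero entries, so
$$
\sum_j\Pr(|\Gamma_j|>\Lambda)\le C_1s+n\Pr(\mathcal E^c)\le Cs .
$$
Summing over $j$, and adding $J+C_1s\Pr(\mathcal E^c)$, proves (5.1). □

In the remaining proofs, $b_{-i}$ and $b_{-12}$ are the modified fits from Step 1. They agree with the Lasso on $\mathcal E$. They are always $Cs$-sparse and within $C\lambda\sqrt s$ of $\beta^*$.

**Proof of Theorem 3.1.** Put $t_n=C\ell^{3/2}\sqrt s/n$. Let $b,b'$ be fixed vectors in the neighbourhood in (A5), with $\|b-b'\|_2\le C\ell\sqrt s/n$. Except with probability $Cn^{-10}$, we have $|Z|\le C\ell$ and $|X^\top(b-b')|\le t_n$. The two decisions can then differ only if $|X^\top b|\le t_n$. Hence, on $\mathcal E$,
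$$
\max_i|V(b_{-i})-V(\widehat\beta)|\le C\ell t_n\le C\rho_n/\sqrt n. \tag{6.8}
$$

Let $b(\mathcal D)$ be the modified fit on $\mathcal D$, and take
$$
g(o,\mathcal D)=z\{I(x^\top b(\mathcal D)>0)-I(x^\top\beta^*>0)\}.
$$
By (A5) and Markov's inequality, the two indicators differ with probability at most $Cu+C(\lambda\sqrt s/u)^3$ for any $u>0$. Taking $u=(\lambda\sqrt s)^{3/4}$ and applying Hölder's inequality gives $\mathrm Eg^2\le C(s\lambda^2)^{1/4}$.

The observation $O_1$ is independent of $(b_{-1},b_{-12})$. By Theorem 5.1(a), Lemma 6.3 applies with
$$
m(O_1,\mathcal D_{-12})=C\ell\,I(|X_1^\top b_{-12}|\le t_n),\qquad \bar m\le C\ell t_n .
$$
It follows that $n\,\mathrm E(n^{-1}\sum_i\xi_i)^2\le C\rho_n^2$.

Define $\widehat V^{loo}=n^{-1}\sum_i\{B_i+Z_iI(X_i^\top b_{-i}>0)\}$. Then
$$
\widehat V^{loo}-V(\widehat\beta)-\widehat V(\beta^*)+V(\beta^*)=\frac1n\sum_i\xi_i+\frac1n\sum_i\{V(b_{-i})-V(\widehat\beta)\}.
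$$
With (6.8) and Markov's inequality, this proves (3.3) for the leave-one-out estimator. Condition (A6) has not been used.

On $\mathcal E$, Theorem 5.1(b) gives
$$
X_i^\top\widehat\beta-H_iZ_i=(1-h_i)X_i^\top b_{-i}+(h_i-H_i)Z_i .
$$
By Theorem 5.1(c), on the same event,
$$
|\widetilde V-\widehat V^{loo}|\le\frac{C\ell}n\sum_iI\big(|X_i^\top b_{-i}|\le C\ell LN_i/n\big).
$$
The pair $(b_{-i},N_i)$ is independent of $X_i$. By (A5) and (5.1), the right side has expectation at most $C\ell^2L\,\mathrm EN_1/n\le C\rho_n/\sqrt n$. This proves (3.3).

The same bounds show that $n^{-1}\sum_i\{\widetilde\zeta_i-B_i-Z_iI(X_i^\top\beta^*>0)\}^2=o_p(1)$, and likewise for the leave-one-out summands. Thus $\widetilde\sigma^2-\sigma^2=o_p(1)$. Lyapunov's central limit theorem completes the proof. □

**Proof of Theorem 3.2.** For $b$ near $\beta^*$, write $X^\top b=\alpha U+W^\top v$, where $\alpha=b_1/\beta_1^*$. Then $|\alpha-1|+\|v\|_2\le C\|b-\beta^*\|_2$. For any functions $y$ and $t\ge0$ of $(W,Z)$, (A7) gives
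$$
\Pr(|X^\top b+y|\le t\mid W,Z)\le CFt. \tag{6.9}
$$
Let $T_{-I}=\operatorname{supp}(b_{-I})\setminus\{1\}$. For a set $T'\subseteq\{2,\dots,p\}$ of size at most $Cs$, put
$$
q(W,T')=n^{-1}W_{T'}^\top\Sigma_{T'T'}^{-1}W_{T'}\le Cs/n,\qquad \Phi(T')=n^{-1}\operatorname{tr}(\Sigma_{T'T'}^{-1}\Omega_{T'T'}).
$$
We use repeatedly that $L\ell^2\,\mathrm EN_i=o(\sqrt n)$, by (5.1).

On $\mathcal E$, we have $I(X_i^\top\widehat\beta>0)=I(X_i^\top b_{-i}+q_iZ_i>0)$. By (6.6) and Lemma 6.1, $q_i$ is within $CL(N_i+1)/n$ of $Q(T_{-i})$. Together with (6.1), this gives
$$
|q_i-q(W_i,T_{-i})|\le C\{\varrho s+L(N_i+1)\}/n .
$$
By (6.9), replacing each $q_i$ by $q(W_i,T_{-i})$ changes $\widehat V(\widehat\beta)$ by $o_p(s/n+n^{-1/2})$. Up to this error, $\widehat V(\widehat\beta)-\widehat V(\beta^*)$ equals $n^{-1}\sum_ig(O_i,\mathcal D_{-i})$, where now
$$
g(o,\mathcal D_{-I})=z\big[I\{x^\top b_{-I}+q(w,T_{-I})z>0\}-I(x^\top\beta^*>0)\big].
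$$

We apply Lemma 6.3. The arguments of the two indicators differ by $o_p(1)$, so (A5) and the moment bounds give $\mathrm Eg^2=o(1)$. Let $N_{12}$ be the count in Theorem 5.1 for $\mathcal D_{-12}$. The sets $T_{-1}$ and $T_{-12}$ are independent of $O_1$, and on $\mathcal E$ they differ in at most $CN_{12}$ elements.

Use Lemma 6.1 with $M=n\Sigma$, taking $S_0$ and $S_1$ to be the intersection and union of these two sets. Only $Cs$ linear forms $w_j$ are involved. Hence, except with probability $Cn^{-8}$,
$$
|q(W_1,T_{-1})-q(W_1,T_{-12})|\le C\ell N_{12}/n .
$$
We may therefore take
$$
m=|Z_1|\,I\big\{|X_1^\top b_{-12}+q(W_1,T_{-12})Z_1|\le t_n+C\ell|Z_1|N_{12}/n\big\}.
$$
By (6.9) and $N_{12}\le Cs$,
$$
\mathrm E\bar m^2\le Ct_n^2+C\ell^2s\,\mathrm EN_{12}/n^2=o(n^{-1}+sn^{-3/2}).
$$
Thus $n^{-1}\sum_i\xi_i=o_p(s/n+n^{-1/2})$.

It remains to compute $\bar g$. With $q=q(W,T_{-i})$, and with the expectation taken over a new observation,
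$$
\bar g(\mathcal D_{-i})-V(b_{-i})+V(\beta^*)=\mathrm E\Big\{Z\int_{-(W^\top v+qZ)/\alpha}^{-W^\top v/\alpha}f(u\mid W,Z)\,du\Big\}.
$$
Uniformly over the possible fits, $\alpha\to1$ and both endpoints tend to zero in $L^2$. By (A7), Hölder's inequality and $q\le Cs/n$, the right side is uniformly
$$
\mathrm E\{Z^2q\,f(0\mid W,Z)\}+o(s/n)=\Phi(T_{-i})+o(s/n).
$$

For nested sets, the corresponding inverses $\Sigma_{T'T'}^{-1}$, padded with zeros, differ by a matrix of norm at most $C$. Its rank is at most the difference of the set sizes. Also, $\Omega$ has bounded operator norm by Hölder's inequality. Hence $|\Phi(T_{-i})-\Phi(T)|\le CN_i/n$ on $\mathcal E$. Averaging over $i$ and using (6.8) proves the expansion.

If $W$ has independent centred coordinates, then $nq(W,T')-|T'|$ is a sum of at most $Cs$ independent, bounded, centred variables. Its $L^4$ norm is at most $C\sqrt s$. Hölder's inequality gives $|n\Phi(T')-\omega_0|T'||\le C\sqrt s$ uniformly in $T'$, which proves the last assertion. □

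**Proof of Theorem 3.3.** By Theorem 5.1(b), on $\mathcal E$,
$$
|\widehat V(\widehat\beta)-\widehat V^{loo}|\le\frac1n\sum_i|Z_i|\,I(|X_i^\top b_{-i}|\le C|Z_i|s/n).
$$
Since $|Z_i|\le C\ell$ on $\mathcal E$, (A5) bounds this by $O_p(s\ell^2/n)$. Under (A7), (6.9) gives $O_p(s/n)$.

For $\|b-\beta_0\|_2\le C\lambda\sqrt s$, the regret satisfies
$$
0\le V_0-V(b)\le\mathrm E\big[|U|\,I\{|U|\le|X^\top(b-\beta_0)|\}\big].
$$
Truncating $|X^\top(b-\beta_0)|$ at $C\lambda\sqrt{s\ell}$ and using (A5) bounds it by $Cs\lambda^2\ell$. Under (A7), a wrong decision implies $|U|\le2|W^\top v|$, so the regret is at most $C\,\mathrm E\{F(W^\top v)^2\}\le Cs\lambda^2$.

In either case of the theorem, both $\widehat V(\widehat\beta)-\widehat V^{loo}$ and $V_0-V(\widehat\beta)$ are $o_p(n^{-1/2})$. The leave-one-out version of (3.3) gives the result. □

**Proof of Theorem 4.1.** Each pair (4.1) satisfies (A2), so Theorem 5.1 applies to both arms. Denote the modified fits by $\theta_{a,-I}$. Since $\pi$ is known,
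$$
\mathrm E\psi(O;X^\top\theta_0,X^\top\theta_1)=V(\theta_1-\theta_0)\quad\text{for all }\theta_0,\theta_1 .
$$
If $|Y|,|u_0|,|u_1|\le C\ell$ and $\max_a|u_a-u_a'|\le t$, then
$$
|\psi(O;u_0,u_1)-\psi(O;u_0',u_1')|\le Ct+C\ell\,I(|u_1-u_0|\le2t). \tag{6.10}
$$

Let $g$ be the score at the modified fits minus the score at $(\theta_0^*,\theta_1^*)$. Its fourth moments are bounded, and $\mathrm Eg^2=o(1)$ by (6.2) and (A5). By (6.10), Lemma 6.3 applies with
$$
m=Ct_n+C\ell\,I\{|X_1^\top(\theta_{1,-12}-\theta_{0,-12})|\le2t_n\},\qquad\bar m\le C\ell t_n .
$$
The bound (6.8) also holds for $\widehat\theta_1-\widehat\theta_0$. Hence the average leave-one-out score, minus $V(\widehat\theta_1-\widehat\theta_0)$, equals the centred average of the scores at $(\theta_0^*,\theta_1^*)$ up to $o_p(n^{-1/2})$.

Work on the good events for both arms. For $a\ne A_i$, we have $\widetilde u_{a,i}=X_i^\top\theta_{a,-i}$. For $a=A_i$, Theorem 5.1 gives
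$$
|\widetilde u_{a,i}-X_i^\top\theta_{a,-i}|=\frac{|h_i-H_i|\,|Y_i-X_i^\top\theta_{a,-i}|}{1-H_i}\le\frac{C\ell LN_i}{n},
$$
where $N_i$ is now the sum of the counts for the two arms.

By (6.10), (A5) and (5.1), using the corrected predictions in place of the leave-one-out predictions changes the average score by $o_p(n^{-1/2})$. The mean squared change in the scores is $o_p(1)$. Variance consistency and asymptotic normality follow as in Theorem 3.1. □

## 7. Discussion

Reusing the data to evaluate a Lasso regime creates a bias of the order of the model size divided by $n$. It is negligible below square-root sparsity, and the leverages remove it up to nearly linear sparsity. In the larger range, the two-sided interval concerns the estimated regime. For the optimal value it gives only a lower bound, because the regret need not be negligible.

We have assumed a known propensity score, a penalty above the noise level and a margin condition. We have not tried to optimize the logarithmic factors in (A4). The proof of Theorem 5.1 uses convexity, so folded-concave penalties would need a different argument. Estimated propensity scores and multi-stage regimes are also not covered.
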